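# Towards Optimal AutoAI: Minimax Attained Regret for Systems with Black-box and Differentiable Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning system with black-box components can be tuned by searching over the local losses of its trainable components and keeping, at iteration $t$, the best of $t$ sampled parameter vectors. Chen et al. (2024) bound the *attained cumulative regret* of this approach by $O(\sqrt T\gamma_T)$, where $\gamma_T$ is the maximum information gain. We determine the optimal rate. Our algorithm, A-BAD-PE, retains their subroutine and sampling budget and changes only how configurations are proposed. For every kernel with $\gamma_T=O(T^q)$, $0<q<1$, its regret is $O(\ln T+T^{\rho(q)})$, where
$$\rho(q)=\max\Big\{0,\ \frac{4q-1}{2q+1},\ \frac{3q-1}{2q}\Big\}.$$
For each $q$ we construct a kernel on which no algorithm has a better order. For the squared exponential kernel, the minimax regret is $a\ln T+O(1)$ with an explicit $a$. For Matérn kernels of smoothness $\nu$ in dimension $n$, it is $a\ln T+\Theta(\log^*T)$ if $\nu>n$, $(1+o(1))a\ln T$ if $\nu=n$, and $\Theta(T^{1-\nu/n})$ if $\nu<n$.

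## 1. Introduction

Clinical decision pipelines and language model applications often combine trainable models with components that cannot be differentiated. Chen et al. (2024) call the joint training of such a system *AutoAI*. Their algorithm, A-BAD-BO, uses *Bayesian optimization* (BO) to propose a local loss for each trainable component. A subroutine then trains $k$ parameter vectors to these losses and returns the one with the smallest system loss.

Their main result, Theorem 4.1, takes $k=t$ at iteration $t$ and an objective of norm at most $B$ in a reproducing kernel Hilbert space (RKHS). If the sampled losses are uniform on an interval of width $\alpha$, it states that with probability $1-\delta$ the attained cumulative regret is
$$\tilde R_T=O\Big(\sqrt T\big(B\sqrt{\gamma_T}+\alpha^2\gamma_T\big)+\alpha\ln T/\sqrt\delta\Big).\tag{1}$$
For truncated exponential losses with rate $1$ and $\alpha\le1$, the last term becomes $\sqrt{(1-e^{-\alpha})T/\delta}$. Chen et al. (2025) carry this argument over to training data mixtures.

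One route to a better bound treats the subroutine's error as *small noise*. Iwazaki & Takeno (2025) bound regret in terms of the total variance proxy of centered noise. If the error law is known and its mean is subtracted, this gives polylogarithmic regret for the squared exponential (SE) kernel, but a positive power of $T$ for every Matérn kernel.

Another route treats the error as a *bounded perturbation*. The bias-aware bound of Baumann et al. (2026) is of order at least $\sqrt T$. Exact evaluations allow bounded regret for the SE kernel and for $\nu>n$ (Iwazaki, 2025), and also for $\nu=n$ (Liu, 2027). In the last case, Liu also handles errors of announced size at a cost proportional to the sum of those sizes, which gives $O(\ln^2T)$ here.

Neither route uses the fact that the error is a minimum. The smallest of $N$ samples is accurate to order $1/N$, and $T$ iterations contain about $T^2/2$ samples. We exploit this by pooling minima on a small set of configurations. Our contributions are:

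- We introduce A-BAD-PE (Sec. 3). It needs only a tail bound on the sampling law, which may be unknown and may vary with the configuration.
- We improve (1) for arbitrary kernels and prove a matching lower bound (Theorem 4.1). The exponent $1/2+q$ in (1) becomes $\rho(q)$, which has phase transitions at $q=1/4$ and $q=1/2$.
- We find the minimax regret up to an additive constant for the SE kernel, and up to the order of the second term for Matérn kernels with $\nu>n$ (Theorem 4.2). In both cases, the dependence on $\delta$ becomes an additive $\sqrt{\ln(1/\delta)}$, which is optimal.

Several ingredients come from earlier work. These are phased elimination (Li & Scarlett, 2022), repeated evaluation of a few candidates (Calandriello et al., 2022), exchange algorithms for designs (Fedorov, 1972), and partitioning for Matérn kernels (Janz et al., 2020). Kleinberg et al. (2008) used a jump in the noise density to obtain confidence radii of order $1/N$, up to logarithms, in Lipschitz bandits. Our treatment of $\nu=n$ adapts the summation over scales of Liu (2027).

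## 2. Preliminaries

### 2.1. Bayesian optimization

Let $\kappa$ be a kernel on a set $\mathcal L\subset\mathbb R^n$ with $\kappa(\ell,\ell)\le1$. The objective $f$ satisfies $\|f\|_\kappa\le B$ and has a minimizer $\ell^*$. Its *gap* is $g=f-f(\ell^*)\in[0,2B]$.

For a finite set $X$ with kernel matrix $K_X$ and a parameter $\lambda>0$, the Gaussian process posterior variance is
$$\sigma_X^2(\ell)=\min_{w\in\mathbb R^X}\Big\|\kappa(\ell,\cdot)-\sum_{x\in X}w_x\kappa(x,\cdot)\Big\|_\kappa^2+\lambda^2\|w\|_2^2 .$$
The minimizer is $w_X(\ell)=(K_X+\lambda^2I)^{-1}[\kappa(\ell,x)]_{x\in X}$. By Cauchy–Schwarz, for every data vector $Y\in\mathbb R^X$,
$$\sigma_X(\ell)\le\lambda\quad\Longrightarrow\quad|w_X(\ell)^\top Y-f(\ell)|\le B\lambda+\|Y-f|_X\|_2.\tag{2}$$

The maximum information gain $\gamma_N$ is the supremum of $\frac12\ln\det(I+K)$ over kernel matrices of $N$ points, with repetitions allowed. It is nondecreasing and subadditive. We assume $\gamma_N=o(N)$, without which (1) is vacuous. On $[0,1]^n$, the SE kernel $\exp(-\|\ell-\ell'\|_2^2/(2m_0^2))$ has $\gamma_N=O(\ln^{n+1}N)$ (Srinivas et al., 2010).

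### 2.2. AutoAI problem setting

A point $\ell\in\mathcal L$ is a *local loss configuration*, and $f(\ell)$ is the least system loss among parameters with that configuration. At iteration $t$, the algorithm proposes $\ell_t$. The subroutine draws $t$ system losses $f(\ell_t)+\xi_{t,i}$, independently given the past, from a law that depends only on $\ell_t$. The algorithm observes
$$\tilde y_t=f(\ell_t)+\epsilon_t,\qquad\epsilon_t=\min_{i\le t}\xi_{t,i}.$$
The attained cumulative regret is
$$\tilde R_T=\sum_{t\le T}\big(\tilde y_t-f(\ell^*)\big)=R_T+\sum_{t\le T}\epsilon_t,\qquad R_T=\sum_{t\le T}g(\ell_t).$$

**Assumption 2.1.** At every configuration, $0\le\xi\le\alpha$ and $\mathbb P(\xi>u)\le e^{-u/a}$ for all $u\ge0$.

We call the following two laws *standard*. They include both cases of (1).

- The uniform law on $[0,\alpha]$, with $a=\alpha$.
- The exponential law of any rate $\eta>0$ truncated at any $\alpha>0$, with $a=(1-e^{-\eta\alpha})/\eta$.

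Each has a positive, nonincreasing, log-concave density $p$ on $[0,\alpha]$ with $p(0)=1/a$. Its hazard rate is at least $1/a$, so Assumption 2.1 holds. If $\bar F$ is its survival function, then $\epsilon_t$ has density $p_t=tp\bar F^{t-1}$. This density is nonincreasing and log-concave, with $p_t(0)=t/a$.

Assumption 2.1 gives $\mathbb E\epsilon_t\le a/t$. For a standard law, $\bar F(u)\ge1-u/a$ also gives $\mathbb E\epsilon_t\ge a/(t+1)$. Hence
$$a\ln T-a\ \le\ \mathbb E\sum_{t\le T}\epsilon_t\ \le\ a\ln T+a,\tag{3}$$
where only the left inequality needs a standard law.

For a fixed standard law, the *minimax attained regret* is
$$V_T=\inf_{\text{algorithms}}\ \sup_{\|f\|_\kappa\le B}\mathbb E\tilde R_T .$$
The algorithms may be randomized and may know both $T$ and the law.

We write $\Lambda=\ln(e/\delta)$ for $\delta\in(0,1)$. The iterated logarithm $\log^*T$ is the number of applications of $\ln$ that bring $T$ to at most $1$. Constants $c,C>0$ may depend on $\kappa,n,B,a,\alpha$, but not on $f$, $T$, $\delta$ or any running index.

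## 3. Introducing A-BAD-PE

A-BAD-PE replaces the acquisition step of A-BAD-BO by *phased elimination* (PE). A change is needed because the original rule can incur regret $\Omega(\sqrt T)$ even with two configurations (App. A).

### 3.1. Subroutine to select a design

Given a nonempty $A\subset\mathcal L$ and $\lambda>0$, the procedure $\mathrm{Design}(A,\lambda)$ starts from any singleton $X\subset A$. It then repeats the first applicable step:

1. If $|X|\ge2$ and some $x\in X$ has $\sigma^2_{X\setminus\{x\}}(x)<\lambda^2/2$, delete $x$.
2. If some $\ell\in A$ has $\sigma_X^2(\ell)>\lambda^2$, insert $\ell$.
3. Otherwise return $X$.

The procedure makes no system queries. Define the effective dimension $d_\lambda(X)=\operatorname{tr}K_X(K_X+\lambda^2I)^{-1}$.

**Lemma 3.1.** *Let $m\ge2$, and suppose that every $m$-point set $X\subset A$ has $d_\lambda(X)<m/3$. Then the procedure terminates with $|X|<m$ and $\sigma_X\le\lambda$ on $A$.*

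App. B.1 gives the proof.

### 3.2. Solving the outer problem by elimination

**Algorithm 1: A-BAD-PE**

**Input:** $B,a,\delta,\kappa$, and finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal L$.

Set $A_1=\mathcal L$. For each *level* $j=1,2,\dots$, let $\Delta_j=B2^{-j}$ and $L_j=\ln(2^{j+1}|\mathcal P_j|/\delta)$, and do the following.

1. For each cell $Q\in\mathcal P_j$ that meets $A_j$, compute
$$X_{j,Q}=\mathrm{Design}(A_j\cap Q,2^{-j}),\qquad N_{j,Q}=2a\big(\sqrt{2|X_{j,Q}|}+L_j\big)/\Delta_j .$$
2. Propose each $x\in X_{j,Q}$ in consecutive iterations until they contain at least $N_{j,Q}$ samples in total. Let $Y_x$ be the smallest observation from these iterations.
3. On $A_j\cap Q$, set $\mu_j(\ell)=w_{X_{j,Q}}(\ell)^\top Y$, using $\lambda=2^{-j}$.
4. Set $A_{j+1}=\{\ell\in A_j:\mu_j(\ell)\le\inf_{A_j}\mu_j+4\Delta_j\}$.

Let $M_j=\sum_Q|X_{j,Q}|$ be the number of design points at level $j$. Let $S_j=\sum_Q|X_{j,Q}|N_{j,Q}$ be the number of samples they require.

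**Lemma 3.2.**

*(i) In a run that begins at iteration $\tau$, level $j$ lasts at most $M_j+\min\{\sqrt{2S_j},\,S_j/\tau\}$ iterations.*

*(ii) With probability at least $1-\delta/2$, every level satisfies*
$$\ell^*\in A_j\quad\text{and}\quad g\le16\Delta_j\ \text{ on }A_j.\tag{4}$$
*This also holds for a run begun at a later level from a set satisfying (4).*

App. B.2 gives the proof. The square root in (i) is the benefit of the growing sampling size.

### 3.3. Choice of inputs

We use $\mathcal P_j=\{\mathcal L\}$, except in the Matérn results, where $\mathcal P_j$ consists of dyadic cubes of side $\asymp2^{-j/\nu}$ (App. B.6).

The high-probability bounds below concern Algorithm 1 itself. The bounds in expectation use $\delta=1/T$, except for those with remainder $O(\log^*T)$ or $O(1)$. Those use rare restarts, specified in Apps. B.3 and B.6, and need no horizon.

## 4. Theoretical Analysis of A-BAD-PE

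All upper bounds in this section hold under Assumption 2.1 alone. We begin with arbitrary kernels.

**Theorem 4.1.**

*(a) Let $\bar\gamma_N=1+\gamma_N$. With probability at least $1-\delta$, for all $T,N\ge1$ and a universal constant $C$,*
$$\tilde R_T\le a\ln T+C\Big[BT\sqrt{\bar\gamma_N/N}+B\bar\gamma_N+\sqrt{aB\bar\gamma_N(\sqrt{\bar\gamma_N}+\Lambda)}+(a+\alpha)\sqrt\Lambda\Big].$$

*(b) Suppose that $\gamma_N=O(N^q)$ with $0<q<1$. Then*
$$\mathbb E\tilde R_T=O(\ln T+T^{\rho(q)}).$$
*With probability at least $1-\delta$, we also have $\tilde R_T\le C(\ln T+T^{\rho(q)})\sqrt\Lambda$ for all $T$. If $q<1/4$, these bounds improve to $a\ln T+O(\log^*T)$ and $a\ln T+C\sqrt\Lambda$, respectively.*

*(c) For every $q\in(0,1)$ there is a continuous kernel on $[0,1]^n$ with $\gamma_N=O(N^q)$ such that, for each standard law,*
$$V_T=\Theta(\ln T+T^{\rho(q)}).$$

The proof is in Apps. B.3–B.5. Taking $N=T$ in (a) already removes the term $\sqrt T\gamma_T$ from (1), and larger $N$ can give much more.

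The two nonzero branches of $\rho$ come from two costs. At accuracy $\Delta$, a problem of effective dimension $d$ needs about $d$ iterations. It can also need about $ad^{3/2}/\Delta$ samples. The second cost dominates when $1/4<q<1/2$. To prove it necessary, we show that one observation carries information at most linear in the posterior standard deviation.

The commonly used kernels allow sharper statements.

**Theorem 4.2.** *Let $\mathcal L=[0,1]^n$. The middle column gives the minimax regret for each standard law. The last column bounds $\tilde R_T$ for A-BAD-PE, for all $T$ simultaneously, with probability at least $1-\delta$.*

| Kernel | $V_T$ | High-probability bound |
|---|---|---|
| SE | $a\ln T+O(1)$ | $a\ln T+C\sqrt\Lambda$ |
| Matérn, $\nu>n$ | $a\ln T+\Theta(\log^*T)$ | $a\ln T+C\sqrt\Lambda$ |
| Matérn, $\nu=n$ | $a\ln T+O(\sqrt{\ln T})$ | $a\ln T+C\sqrt{\ln T+\Lambda}$ |
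| Matérn, $\nu<n$ | $\Theta(T^{1-\nu/n})$ | $CT^{1-\nu/n}\sqrt\Lambda$ |

*The term $\sqrt\Lambda$ in the first two rows is optimal. For each standard law, every sufficiently small $\delta$ and every algorithm, some $f$ with $\|f\|_\kappa\le B$ has $\sup_T(\tilde R_T-a\ln T)\ge c\sqrt\Lambda$ with probability greater than $\delta$.*

The proof is in Apps. B.6 and B.7. By (3), an oracle that always proposes $\ell^*$ still pays $a\ln T+O(1)$. For the SE kernel, the entire search therefore costs only a constant more than knowing $\ell^*$.

The $\log^*T$ term arises because an unlucky early sample can hide a good region, which must then be rechecked at rare times. Analyticity lets the SE algorithm perform these checks from near the optimum, at a summable cost.

Matérn kernels have $q=n/(2\nu+n)$ up to logarithms (Vakili et al., 2021). For $n/2<\nu<3n/2$, they are thus polynomially easier than the worst kernel with the same information gain exponent.

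## 5. Conclusion

Pooling minima attains the optimal worst-case order of attained regret for every polynomial growth rate of the information gain. It also attains the exact leading constant for the SE kernel and for Matérn kernels with $\nu\ge n$. At $\nu=n$, we have not determined the second-order term, which lies between orders $\log^*T$ and $\sqrt{\ln T}$. The algorithm needs $B$ and $a$, and we have not studied the computational cost of searching the active sets.

## A. Additional Discussion: Why Change the Acquisition Rule?

The rule behind (1) minimizes $\mu-\beta_t\sigma$, with $\beta_t\ge B$ and regularizer $\lambda_0=1+2/T$. Take two configurations, the identity kernel, a standard law, and $f=(0,\Delta)$ with $\Delta=B/(8\sqrt T)$. After $n_i$ visits, configuration $i$ has variance $\sigma_i^2=\lambda_0/(n_i+\lambda_0)\ge1/T$.

The errors are independent, have $0$ in their supports, and satisfy $\sum_t\mathbb E\epsilon_t^2<\infty$. So the event $\sum_{t\ge1}\epsilon_t^2\le B^2/16$ has positive probability. On this event,
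$$\mu_1\ge0,\qquad\mu_2\le\Delta+B\sigma_2/4\le\beta_t(\sigma_1/8+\sigma_2/4).$$
Configuration 1 is therefore chosen only if $\sigma_2\le\frac32\sigma_1$, that is, only if $n_1+\lambda_0\le\frac94(n_2+\lambda_0)$. Hence configuration 2 is chosen $\Omega(T)$ times, and $\mathbb ER_T=\Omega(\sqrt T)$.

## B. Proofs

### B.1. Proof of Lemma 3.1

The Schur complement formula gives $[(K_X+\lambda^2I)^{-1}]_{xx}=1/(\lambda^2+\sigma^2_{X\setminus\{x\}}(x))$. Therefore
$$d_\lambda(X)=\sum_{x\in X}\frac{\sigma^2_{X\setminus\{x\}}(x)}{\lambda^2+\sigma^2_{X\setminus\{x\}}(x)}.$$
If $|X|=m$, some summand is below $1/3$, so step 1 applies. The size thus never exceeds $m$, and a returned set has size below $m$. Points of $X$ have $\sigma_X\le\lambda$, so step 2 always inserts a new point.

An insertion multiplies $\det(I+\lambda^{-2}K_X)$ by more than $2$, and a deletion divides it by less than $3/2$. Either step multiplies the potential $3^{-|X|/2}\det(I+\lambda^{-2}K_X)$ by at least $2/\sqrt3$. By Hadamard's inequality, the potential is at most $(1+\lambda^{-2})^m$. So the procedure terminates. ∎

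### B.2. Proof of Lemma 3.2

(i) Remove the last iteration spent on each design point. The remaining $u$ iterations of level $j$ have distinct indices, all at least $\tau$, whose sum is at most $S_j$. Hence $u^2/2\le S_j$ and $u\tau\le S_j$.

(ii) Let $E\in\mathbb R^m$ have independent unit exponential entries. Write $E_i=(Z_i^2+Z_i'^2)/2$ with independent standard Gaussians. Then $\|E\|_2^{1/2}$ is a $2^{-1/2}$-Lipschitz function of these Gaussians, with mean at most $(2m)^{1/4}$. By Gaussian concentration, with probability at least $1-e^{-L}$,
$$\|E\|_2\le\big((2m)^{1/4}+\sqrt L\big)^2\le2(\sqrt{2m}+L).$$

Condition on the history before level $j$, which fixes the schedule of that level. In a cell $Q$, the errors $Y_x-f(x)$ are independent, nonnegative, and stochastically dominated by $aE_x/N_{j,Q}$. Their Euclidean norm is therefore at most $\Delta_j$ with probability at least $1-e^{-L_j}$. Since $\sum_j|\mathcal P_j|e^{-L_j}=\delta/2$, (2) gives $|\mu_j-f|\le2\Delta_j$ on $A_j$ for all $j$, with probability at least $1-\delta/2$.

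On this event we prove (4) by induction. It holds at level 1 because $g\le2B$. If $\ell^*\in A_j$, then $\mu_j(\ell^*)\le\inf_{A_j}\mu_j+4\Delta_j$, so $\ell^*$ survives. Every survivor $\ell$ has $f(\ell)\le\mu_j(\ell^*)+6\Delta_j\le f(\ell^*)+16\Delta_{j+1}$. ∎

### B.3. From design sizes to regret

**Lemma B.1.** *With probability at least $1-\delta/2$, for all $T$,*
$$\sum_{t\le T}\epsilon_t\le a\ln T+3(a+\alpha)\sqrt\Lambda .$$

*Proof.* Put $t_0=\lceil\sqrt\Lambda\rceil$, $\beta=t_0/(2a)$ and $x_t=\beta a/t$. For $t>t_0$ we have $x_t\le1/2$, and Assumption 2.1 gives
$$\mathbb E[e^{\beta\epsilon_t}\mid\text{past}]\le(1-x_t)^{-1}\le e^{x_t+x_t^2}.$$
Also $\sum_{t>t_0}x_t^2\le t_0/4$. By Ville's inequality, with probability at least $1-e^{-\Lambda}\ge1-\delta/2$, for all $T$,
$$\sum_{t_0<t\le T}\epsilon_t\le a\ln T+\frac{\Lambda+t_0/4}{\beta}\le a\ln T+3a\sqrt\Lambda .$$
The first $t_0$ errors add at most $2\alpha\sqrt\Lambda$. ∎

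By this lemma and (3), it remains to bound $R_T$. On the event (4), Lemma 3.2(i) gives, for all $T$ and $J\ge0$,
$$R_T\le16T\Delta_{J+1}+16\sum_{j\le J}\Delta_j\big(M_j+\sqrt{2S_j}\big).\tag{5}$$

**Lemma B.2.** *Suppose there are $0<s'<s$ such that every run satisfies*
$$M_j\le C2^{sj},\qquad S_j\le C\big(4^{sj}+\Lambda4^{s'j}\big).\tag{6}$$

*(i) If $s\ge1$, then $R_T\le C(\ln T+T^{1-1/s})\sqrt\Lambda$ for all $T$ on the event (4). With $\delta=1/T$, we have $\mathbb ER_T=O(\ln T+T^{1-1/s})$.*

*(ii) If $s<1$, then $R_T\le C\sqrt\Lambda$ for all $T$ on the event (4). With restarts, $\mathbb ER_T=O(\log^*T)$.*

*Proof.* By (5) and (6),
$$R_T\le CT2^{-J}+C\sum_{j\le J}\big(2^{(s-1)j}+\sqrt\Lambda\,2^{(s'-1)j}\big).$$

(i) Choose $2^J\asymp T^{1/s}$. For $s=1$, the bound is $C(\ln T+\sqrt\Lambda)$. For $s>1$, increase $s'$ if needed so that $1<s'<s$. The bound is then $C(T^{1-1/s}+\sqrt\Lambda\,T^{(s'-1)/s})$. If $\delta=1/T$, the first term dominates in both cases, and failure of (4) adds at most $B$ in expectation.

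(ii) Letting $J\to\infty$ proves the first claim. For the second, fix $b\in(0,1)$ with $b'=1-s(1+b)>0$, and define
$$\tau_1=1,\qquad\delta_i=\exp(-\tau_i^b),\qquad\tau_{i+1}=\tau_i+\lceil\delta_i^{-1/2}\rceil .$$
*Run $i$* is a fresh copy of Algorithm 1 with parameter $\delta_i$, executed during iterations $\tau_i,\dots,\tau_{i+1}-1$. In this run $S_j\le C\tau_i^b4^{sj}$. Since $\min\{x,y\}\le x^{1-b}y^b$,
$$\min\{\sqrt{2S_j},S_j/\tau_i\}\le\sqrt2\,S_j^{(1+b)/2}\tau_i^{-b}\le C2^{s(1+b)j}.$$
So when (4) holds in run $i$,
$$\text{level }j\text{ contributes at most }C2^{-b'j}\text{ to }R_T.\tag{7}$$
A failure event of probability at most $\delta_i$ costs at most $2B\delta_i\lceil\delta_i^{-1/2}\rceil\le4B\sqrt{\delta_i}$ in expectation. Each run therefore costs $O(1)$.

Finally, $u_i=\tau_i^{b/2}$ satisfies $u_{i+1}\ge\exp(bu_i^2/4)\ge e^{u_i}$ for large $i$. So at most $\log^*T+O(1)$ runs begin by iteration $T$. ∎

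### B.4. Proof of Theorem 4.1(a) and (b)

Let $|X|=m$. Repeating each point $4^j$ times shows that
$$d_{2^{-j}}(X)\le\ln\det(I+4^jK_X)\le2\gamma_{4^jm}.$$
By Lemma 3.1, $M_j<m$ whenever $m\ge2$ and $6\gamma_{4^jm}<m$. Such an $m$ exists at every level because $\gamma_N=o(N)$.

(a) Fix $N$ and put $m=\lfloor12\gamma_N\rfloor+2$. If $4^j\le N/(12\bar\gamma_N)$, subadditivity gives
$$6\gamma_{4^jm}\le6\gamma_N(1+4^jm/N)<m.$$
At these levels, $M_j\le12\bar\gamma_N$ and $S_j\le Ca\bar\gamma_N(\sqrt{\bar\gamma_N}+j+\Lambda)/\Delta_j$, with $C$ universal.

Let $J$ be the last such level, or $0$ if there is none. Then $\Delta_{J+1}\le B\sqrt{12\bar\gamma_N/N}$. Substituting in (5), summing the convergent series and adding Lemma B.1 proves (a).

(b) Put
$$r=\frac{2q}{1-q},\qquad s=\max\Big\{r,\ \frac12+\frac{3r}4\Big\}.\tag{8}$$
The inequality $6\gamma_{4^jm}<m$ holds once $m\ge C2^{rj}$. Hence
$$M_j\le C2^{rj},\qquad S_j\le C2^{(1+r)j}\big(2^{rj/2}+j+\Lambda\big).$$
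This gives (6) with $s'=(1+r)/2$. Moreover, $s<1$ exactly when $q<1/4$, and $\max\{0,1-1/s\}=\rho(q)$. Lemmas B.1 and B.2 and (3) complete the proof. ∎

### B.5. Proof of Theorem 4.1(c)

We use a Gaussian prior, as Rusmevichientong & Tsitsiklis (2010) do for linear bandits, together with the information inequality used by Russo & Zou (2016). Distinct shifts of a standard law have infinite Kullback–Leibler divergence, so we bound information by the following lemma instead.

**Lemma B.3.** *Let $\epsilon$ have a bounded nonincreasing density $\varphi$ on $[0,\infty)$. If $Z$ is independent of $\epsilon$ and $\operatorname{Var}Z\le\sigma_0^2$, then $I(Z;Z+\epsilon)\le\frac52\sigma_0\varphi(0+)$.*

*Proof.* We may assume $\mathbb EZ=0$ and $\sigma_0>0$. A nonincreasing density is a mixture of uniform densities. So we may write $\epsilon=WU$, with $U$ uniform on $[0,1]$ and $W,U,Z$ independent. Here $\mathbb E[1/W]=\varphi(0+)$. Revealing $W$ cannot decrease the information.

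Given $W=w$, bound the differential entropy of $Z+wU$ by its cross-entropy with the density $\exp(-\operatorname{dist}(y,[0,w])/\sigma_0)/(w+2\sigma_0)$. For fixed $z$,
$$\mathbb E\operatorname{dist}(z+wU,[0,w])=\frac1w\int_0^w(|z|-u)_+\,du\le\frac{z^2}{2w}.$$
Subtracting the entropy $\ln w$ of $wU$ gives
$$I(Z;Z+wU)\le\ln\Big(1+\frac{2\sigma_0}w\Big)+\frac{\sigma_0}{2w}\le\frac{5\sigma_0}{2w}.$$
Averaging over $W$ proves the lemma. ∎

**The kernel.** Take $r,s$ from (8) and let $d_j=\lceil2^{rj}\rceil$. Define $\Phi:[0,1]\to\bigoplus_{j\ge1}\mathbb R^{d_j}$ with $\Phi(0)=0$ as follows. On $[2^{-j},2^{1-j}]$, it is a polygonal path inside the cube $2^{-j}d_j^{-1/2}[-1,1]^{d_j}$ of the $j$th summand. The path starts and ends at $0$ and visits every vertex. Then $\Phi$ is continuous.

Extend $\Phi$ to $[0,1]^n$ through the first coordinate, and set $\kappa(\ell,\ell')=\langle\Phi(\ell),\Phi(\ell')\rangle$. The AM–GM inequality in each summand gives
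$$2\gamma_N\le\sum_jd_j\ln(1+N4^{-j}/d_j).$$
Choose $j_0$ with $2^{(2+r)j_0}\asymp N$. The terms with $j\le j_0$ are $O(2^{rj}(1+j_0-j))$, and the others are at most $N4^{-j}$. Hence $\gamma_N=O(2^{rj_0})=O(N^q)$.

**The prior.** Fix a large $j$, and write $d=d_j$, $\Delta=B2^{-j}$ and $\sigma_0=\Delta/\sqrt{2d}$. Draw $\zeta$ in the $j$th summand from $\mathcal N(0,B^2I/(2d))$, conditioned on $\|\zeta\|_2\le B$. By Markov's inequality, the conditioning event has probability at least $1/2$.

Let $f=\langle\zeta,\Phi\rangle$. Then $\|f\|_\kappa\le B$ and $\min f=-2^{-j}\|\zeta\|_1/\sqrt d$. By the law of large numbers and bounded convergence, $\mathbb E\min f/\Delta\to-1/\sqrt\pi$. So $\mathbb E\min f\le-\Delta/2$ for large $j$.

Since we average over a prior, it suffices to consider deterministic algorithms. We show that $\mathbb Ef(\ell_t)\ge-\Delta/4$ for all $t\le T$ in each of two cases.

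**Case 1: $T\le d/16$.** First consider the unconditioned Gaussian. Apply Gram–Schmidt to the components of $\Phi(\ell_1),\dots,\Phi(\ell_T)$ in the $j$th summand. Each new direction is determined by the errors and by the coordinates of $\zeta$ along earlier directions. So the new coordinate is conditionally $\mathcal N(0,B^2/(2d))$.

The projection of $\zeta$ onto these directions thus has expected squared norm at most $TB^2/(2d)$. Conditioning at most doubles this expectation. Hence $\mathbb E|f(\ell_t)|\le\Delta\sqrt{T/d}\le\Delta/4$.

**Case 2: $T^2\le ad/(80\sigma_0)$.** Before iteration $t$, the posterior density of $\zeta$ is proportional to the Gaussian density times the log-concave function
$$\mathbf 1\{\|\zeta\|_2\le B\}\prod_{u<t}p_u\big(\tilde y_u-\langle\zeta,\Phi(\ell_u)\rangle\big).$$
Reweighting a Gaussian by a log-concave function does not increase the variance of any linear functional (Brascamp & Lieb, 1976). So $f(\ell_t)$ has posterior variance at most $\sigma_0^2$. Lemma B.3 and the chain rule give
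$$I(\zeta;\tilde y_1,\dots,\tilde y_T)\le\sum_{t\le T}\frac{5\sigma_0t}{2a}\le\frac d{32}.$$

For every fixed $\ell$ and $\beta>0$, we have $\mathbb Ee^{-\beta f(\ell)}\le2e^{\beta^2\sigma_0^2/2}$. Apply the Donsker–Varadhan inequality to the joint law of $(\zeta,\ell_t)$ and the product of its marginals. For large $d$, it yields
$$-\beta\,\mathbb Ef(\ell_t)\le\frac d{32}+\ln2+\frac{\beta^2\sigma_0^2}2\le\frac d{16}+\frac{\beta^2\sigma_0^2}2 .$$
Optimizing over $\beta$ gives $-\mathbb Ef(\ell_t)\le\sigma_0\sqrt{d/8}=\Delta/4$.

**Conclusion.** One of the two cases applies whenever $T\le c2^{sj}$. For large $T$, the least such $j$ gives $\mathbb ER_T\ge T\Delta/4=\Omega(T^{1-1/s})$. Together with (3) and part (b), this proves (c). ∎

### B.6. Proof of Theorem 4.2: upper bounds

**SE kernel.** The high-probability bound follows from Theorem 4.1(b). For the expectation, we make the costs of the restarts in Lemma B.2(ii) summable.

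Let $G$ be an equispaced grid of $D^n$ points, $D\ge2$, in any subcube of side $h$. Let $\mathcal I_G$ denote tensor-product Lagrange interpolation on $G$. We claim that, on all of $[0,1]^n$,
$$|f-\mathcal I_Gf|\le C4^{-D},\qquad|\mathcal I_Gv|\le D^n(D/h)^{nD}\|v\|_\infty,\tag{9}$$
where $C$ does not depend on $D$ or the subcube.

The second bound follows from the product formula for the Lagrange basis. For the first, the reproducing property gives $|\partial^\beta f|\le B\prod_i\sqrt{(2\beta_i-1)!!}\,m_0^{-\beta_i}$ for every multi-index $\beta$. Hence
$$|\partial^\beta f|/\beta!\le B\prod_iz_{\beta_i},\qquad z_k=(\sqrt2/m_0)^k/\sqrt{k!}.$$
Apply Newton's interpolation formula with remainder in each variable. This expresses $f(\ell)$ as a sum over $\beta\in\{0,\dots,D\}^n$. Each term is a divided difference of order $\beta$, of modulus at most $\sup|\partial^\beta f|/\beta!$, times coordinate differences of modulus at most $1$. The terms with $\max_i\beta_i<D$ sum to $\mathcal I_Gf(\ell)$. The others total at most $Bnz_D(\sum_kz_k)^{n-1}\le C4^{-D}$, which proves (9).

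Now modify each run $i>i_0$, where $i_0$ is a large constant.

1. Take a subcube of side $2^{-i}$ containing the last proposal of run $i-1$. Let $G$ be its grid with $D=i$.
2. Propose each point of $G$ once, and let $\hat f$ be the interpolant of the observations.
3. Start Algorithm 1 at level $i$ from $A_i=\{\hat f\le\min\hat f+4\Delta_i\}$.

With probability at least $1-\delta_i/2$, all errors in step 2 are at most $a\ln(2i^n/\delta_i)/\tau_i$. Recall that $\ln(1/\delta_i)=\tau_i^b$ with $b<1$, and that $\tau_i$ grows like a tower of exponentials. We can therefore choose $i_0$ so that, for all $i>i_0$,
$$i^n<\tau_{i+1}-\tau_i,\qquad C4^{-i}+i^n(i2^i)^{ni}\,\frac{a\ln(2i^n/\delta_i)}{\tau_i}\le2\Delta_i .$$
On this event, (9) gives $|\hat f-f|\le2\Delta_i$, so $A_i$ satisfies (4). Thus (4) holds throughout run $i$ with probability at least $1-\delta_i$, whatever happened earlier.

Let $i>i_0+1$. If run $i-1$ satisfies (4), its last proposal has gap at most $16\Delta_{i-1}$. Since $f$ is $B/m_0$-Lipschitz, step 2 then costs at most $Ci^n2^{-i}$. By (7), the expected contribution of run $i$ to $R_T$ is at most
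$$Ci^n2^{-i}+2Bi^n\delta_{i-1}+C2^{-b'i}+4B\sqrt{\delta_i}.$$
This is summable in $i$, and the earlier runs have bounded length. Hence $\sup_T\mathbb ER_T\le C$.

**Matérn kernels.** Let $\Pi$ be the space of polynomials of degree less than $\nu+n/2$, and let $D_0=\dim\Pi$. Put $\mathcal E_Q(\phi)=\inf_{P\in\Pi}\sup_Q|\phi-P|$.

The Matérn RKHS is the Sobolev space $H^{\nu+n/2}$ with an equivalent norm (Bull, 2011). Local polynomial approximation (Dupont & Scott, 1980; see Liu, 2027, Lemma 4) therefore gives a constant $C_0$ such that, for the partition into dyadic cubes of any side $h$,
$$\sum_Q\mathcal E_Q(\phi)^2\le C_0^2h^{2\nu}\|\phi\|_\kappa^2.\tag{10}$$

Let $\mathcal P_j$ be the dyadic partition with the largest side $h_j\le1$ that satisfies $C_0h_j^\nu\le2^{-j}/(8D_0)$. These partitions are nested, and $|\mathcal P_j|\asymp2^{rj}$, where now $r=n/\nu$.

Suppose $X$ consists of $4D_0$ points in one cell, and $v\in\mathbb R^X$ is orthogonal to the restrictions of $\Pi$ to $X$. By (10),
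$$v^\top K_Xv=\sup_{\|\phi\|_\kappa\le1}\Big(\sum_xv_x\phi(x)\Big)^2\le\frac{4^{-j}\|v\|_1^2}{64D_0^2}\le\frac{4^{-j}\|v\|_2^2}{16D_0}.$$
So at most $D_0$ eigenvalues of $K_X$ exceed $4^{-j}/(16D_0)$. It follows that $d_{2^{-j}}(X)\le D_0+1/4<4D_0/3$. Lemma 3.1 gives $|X_{j,Q}|<4D_0$, and hence
$$M_j\le C2^{rj},\qquad S_j\le C2^{(1+r)j}(j+\Lambda).$$

Take $s'=(1+r)/2$. If $\nu>n$, then (6) holds for any $s\in(s',1)$. If $\nu<n$, it holds with $s=r$. Lemma B.2 gives the bounds in both cases.

**The critical case $\nu=n$.** Work on the event (4). Let $\mathcal A_j$ be the family of cells meeting $A_j$, let $U_j$ be their union, and let $v_j=\operatorname{vol}(U_j)>0$. The sets $U_j$ decrease with $j$. Also
$$h_j^n\asymp2^{-j},\qquad|\mathcal A_j|\asymp2^jv_j,\qquad N_{j,Q}\asymp2^jL_j,\qquad L_j\asymp j+\Lambda .$$

For $j\ge2$, level $j-1$ uses at least $c4^jv_jL_j$ samples. So every iteration $t$ of level $j$ has $t\ge c2^j\sqrt{v_jL_j}$. Each design point of level $j$ is therefore proposed at most $C\sqrt{L_j/v_j}$ times. The same holds at $j=1$ by Lemma 3.2(i).

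Since $v_j\ge c2^{-j}$, only $O(1+\ln T)$ levels begin by iteration $T$. With $\omega_Q=\sup_Qg$, we obtain
$$R_T\le C\sqrt{\ln T+\Lambda}\ \sum_jv_j^{-1/2}\sum_{Q\in\mathcal A_j}\min\{\omega_Q,16\Delta_j\}.\tag{11}$$

It remains to bound the double sum by a constant. This is a weighted version of the summation in Liu (2027, Lemma 7). Let $\iota(z)=\sup\{i:z\in U_i\}$, with the convention $2^{-\infty}=0$. We claim that every $Q\in\mathcal A_j$ satisfies
$$\min\{\omega_Q,16\Delta_j\}\le8\mathcal E_Q(f)+C2^j\int_Q2^{-\iota(z)}\,dz.\tag{12}$$

We may assume $\omega_Q>8\mathcal E_Q(f)$. Then some $P\in\Pi$ has $|g-P|\le\omega_Q/8$ on $\bar Q$. By equivalence of norms on $\Pi$ and scaling, $P$ is $C\omega_Q/h_j$-Lipschitz there. Let $z_0$ maximize $g$ on $\bar Q$. For a constant $c_1\in(0,1)$, we thus have $g\ge\omega_Q/2$ at all points of $Q$ within sup-norm distance $2c_1h_j$ of $z_0$.

The points $z\in Q$ within distance $c_1h_j$ of $z_0$ fill at least a fraction $c_1^n$ of $Q$. Suppose such a point lies in $U_i$ with $i\ge j$.

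- If $h_i>c_1h_j$, then $\Delta_j\le C2^{-i}$.
- Otherwise, $g\ge\omega_Q/2$ on the level-$i$ cell of $z$. This cell meets $A_i$, so $\omega_Q\le32\Delta_i$.

Hence $\min\{\omega_Q,16\Delta_j\}\le C2^{-\iota(z)}$ at all these points. Integrating proves (12).

By (10) and Cauchy–Schwarz, $\sum_{Q\in\mathcal A_j}\mathcal E_Q(f)\le C2^{-j/2}\sqrt{v_j}$. So the first term of (12) contributes $O(1)$ to the double sum. The second contributes at most a constant times
$$\sum_jv_j^{-1/2}\sum_{i\ge j}2^{j-i}(v_i-v_{i+1})\le2\sum_i\frac{v_i-v_{i+1}}{\sqrt{v_i}}\le4\sum_i\big(\sqrt{v_i}-\sqrt{v_{i+1}}\big)\le4 .$$
Thus (11) gives $R_T\le C\sqrt{\ln T+\Lambda}$. Taking $\delta=1/T$ gives $\mathbb ER_T=O(\sqrt{\ln T})$.

In all cases, Lemma B.1 and (3) convert these bounds on $R_T$ into the stated bounds on $\tilde R_T$. ∎

### B.7. Proof of Theorem 4.2: lower bounds

By (3), $V_T\ge a\ln T-a$ for every kernel. This suffices for the first and third rows. For the other claims we bound $R_T$ from below.

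Let $c_0=\min\{p(3\alpha/4)/p(0),\,\bar F(3\alpha/4)\}\in(0,1)$. The formula $p_t=tp\bar F^{t-1}$ gives
$$p_t(u+v)\ge c_0^t\,p_t(u)\qquad(0\le u\le\alpha/2,\ \ 0\le v\le\alpha/4).\tag{13}$$
Since $\bar F(\alpha/2)\le1/2$, we also have
$$\mathbb P(\epsilon_t\le\alpha/2\text{ for all }t)\ge\prod_{t\ge1}(1-2^{-t})>1/4.\tag{14}$$

**The $\log^*T$ term, for every $\nu$.** Take smooth functions $\phi_1,\phi_2$ with disjoint supports, values in $[0,1]$ and maximum $1$. Let
$$f_0=-\Delta\phi_1,\qquad f_1=f_0-2\Delta\phi_2,$$
where the constant $\Delta\in(0,\alpha/8]$ is small enough that both norms are at most $B$. The two functions agree outside $\mathcal O=\{\phi_2>0\}$. A proposal in $\mathcal O$ has gap $\Delta$ under $f_0$. A proposal outside $\mathcal O$ has gap at least $\Delta$ under $f_1$.

Define $t_1=1$ and $t_{i+1}=t_i+\lceil t_ic_0^{-t_i^2}\rceil$. Let $H$ be the number of $i$ with $t_{i+1}\le T$. Since $t_{i+1}\le\exp(\exp t_i)$ for large $i$, we have $H=\Omega(\log^*T)$.

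Let $F_i$ be the set of histories in which

- $0\le\tilde y_t-f_0(\ell_t)\le\alpha/2$ for all $t\le t_i$, and
- $\ell_t\notin\mathcal O$ for all $t_i<t\le t_{i+1}$.

On $F_i$, the likelihoods under $f_0$ and $f_1$ agree in iterations $t_i+1,\dots,t_{i+1}$. So (13) gives $\mathbb P_1(F_i)\ge c_0^{t_i^2}\mathbb P_0(F_i)$.

If $\mathbb P_0(F_i)\ge1/8$ for some $i\in(H/2,H]$, then
$$\mathbb E_1R_T\ge\Delta(t_{i+1}-t_i)\mathbb P_1(F_i)\ge\Delta t_i/8\ge\Delta H/16 .$$
Otherwise, by (14), each interval $(t_i,t_{i+1}]$ with $i\in(H/2,H]$ contains a visit to $\mathcal O$ with $\mathbb P_0$-probability at least $1/8$. Then $\mathbb E_0R_T\ge\Delta H/16$. In either case, $V_T\ge a\ln T+\Omega(\log^*T)$.

**The case $\nu<n$.** We use the bump argument of Bull (2011). A smooth bump of depth $\Delta$ and width $h\le1$ has norm at most $C\Delta h^{-\nu}$. The RKHS ball therefore contains $2T$ negative bumps with disjoint supports and depth $\Delta\asymp T^{-\nu/n}$.

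Under $f=0$, one of these supports is missed by all $T$ proposals with probability at least $1/2$. This probability is unchanged when $f$ is the corresponding bump. For that objective, $\mathbb ER_T\ge T\Delta/2=\Omega(T^{1-\nu/n})$.

**The confidence term.** Take a nonconstant $\phi$ with $\|\phi\|_\kappa\le\min\{B,\alpha/8\}$, and let $\omega=\max\phi-\min\phi$. The gaps of $\phi$ and $-\phi$ sum to $\omega$ everywhere. So on every history, $R_T\ge\omega T/2$ for at least one of these two objectives.

Consider the histories with $0\le\tilde y_t-|\phi(\ell_t)|\le\alpha/2$ for all $t\le T$. By (14), they have probability above $1/4$ under the auxiliary objective $|\phi|$. By (13), their likelihoods under both $\phi$ and $-\phi$ are at least $c_0^{T^2}$ times their likelihood under $|\phi|$. So for one of the objectives $\pm\phi$,
$$\mathbb P(\tilde R_T\ge\omega T/2)\ge c_0^{T^2}/8 .$$
Choose the largest $T$ with $c_0^{T^2}/8>\delta$. For small $\delta$, we have $T\asymp\sqrt\Lambda$ and $\omega T/2-a\ln T\ge c\sqrt\Lambda$. ∎
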